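# A First-Step Approach to the Axioms of Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A link prediction function scores a pair of vertices by how plausible a connection between them is. Cohen and Zohar (2015) stated axiomatic characterizations of four such functions (weighted distance, reliability, the Katz score and hitting time) and outlined a separate uniqueness argument for each. We give short, self-contained proofs. The two hard cases, Katz and hitting time, are settled together by a single vertex split, and their outgoing split axioms are not needed for uniqueness.

The theorem on weighted distance is proved as stated. The other three are false when read literally, as small examples show, and we prove corrected versions on the original classes of graphs. For Katz and hitting time, we amend the treatment of infinite scores and prove uniqueness among functions that are finite wherever the intended score is. For reliability, we amend the vertex removal axiom (no change is needed for 0/1 edge weights) and prove uniqueness for pairs of distinct vertices.

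## 1 Introduction

Link prediction functions are used to recommend contacts, to recover missing edges and to forecast the growth of networks. They are usually compared by experiment (Liben-Nowell and Kleinberg 2007) or within a random model of the network (Sarkar, Chakrabarti, and Moore 2011; Shi and Meyer 2026). The *axiomatic approach* instead looks for a few properties that single out a function. It has also been applied to PageRank (Altman and Tennenholtz 2005) and to other feedback centralities (Wąs and Skibski 2018; 2021).

Cohen and Zohar (2015) brought this approach to link prediction. Their main result consists of four characterizations drawn from one set of property templates. Their paper only outlines the proofs. We know of no published complete version, so that outline is our point of comparison. It treats weighted distance by induction on the length of a longest simple path, and reliability by induction on the number of vertices. For the Katz score, a sequence of graph transformations leads to a matrix inverse. Hitting time requires a further sequence of transformations.

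Our proof rests on one observation. The axioms directly express the score of a *source* through the scores of its neighbors, and any starting vertex can be exchanged for a source: attach a new edge leading into it, and split it along that edge. The usual first-step recurrence therefore holds at every vertex, and it only remains to iterate it.

Several ingredients are familiar. Splitting a vertex along its edges is the state splitting of symbolic dynamics (Lind and Marcus 1995). For centralities, and under different axioms, Wąs and Skibski (2021) also derive recursive equations by creating sources and splitting vertices. Iterating first-step equations is standard for Markov chains (Norris 1997, Section 1.3). For reliability we keep the induction of Cohen and Zohar, and repair their axiom by the classical device of conditioning on edges (Moskowitz 1958).

This paper makes two contributions:

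- We prove all four characterizations, the last three in corrected form, with one argument serving both the Katz score and hitting time. This argument uses one split, inverts no matrix, and dispenses with one axiom in each of the two theorems.
- We show by counterexamples that the corrections cannot be dropped. They concern infinite scores (Katz and hitting time), and correlated edges and pairs of equal vertices (reliability).

## 2 Formal Framework

**Graphs.** Graphs are finite and directed, with no self-edges or parallel edges. A graph $G$ has non-negative vertex weights $\nu_G$ and edge weights $\varepsilon_G$. We write $\Gamma^o_G(u)$ for the set of outgoing neighbors of $u$, and $G-y$ for $G$ with the vertex $y$ deleted. A *source* has no incoming edges, and a *sink* has no outgoing edges. A *walk* may repeat vertices and may have length zero. Its *weight* is the product of its edge weights. A *simple path* repeats no vertex.

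**Link Prediction Functions.** A link prediction function $f$ on a class of graphs assigns a value $f(G,u,v)\in\mathbb R_+\cup\{\top\}$ to each graph $G$ in the class and each $u,v\in V_G$. The set of triples with a value other than $\top$ is $\mathrm{fin}(f)$. We compute with $\top$ as with $+\infty$, and put $0\cdot\top=0$. This is our first amendment, as Cohen and Zohar put $0\cdot\top=\top$.

Each function below comes with its own class of graphs. Vertex weights equal 1 in all classes except $\mathcal R$.

**Function 2.1** (Weighted Distance). *The class $\mathcal D$ allows all non-negative edge weights. The value $\mathrm{wdist}(G,u,v)$ is the least sum of edge weights along a walk from $u$ to $v$, or $\top$ if there is no such walk.*

**Function 2.2** (Reliability). *In the class $\mathcal R$ all weights lie in $[0,1]$. Let $u$ survive, and let each edge and each other vertex survive independently, with probability equal to its weight. Then $\mathrm{rlbty}(G,u,v)$ is the probability that some walk from $u$ to $v$ survives.*

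**Function 2.3** (Katz). *Fix $0<\beta<1$. In the class $\mathcal K$ every edge has weight $\beta$. The value $\mathrm{katz}^\beta(G,u,v)$ is the total weight of all walks from $u$ to $v$ (Katz 1953), which is $\top$ if the sum diverges.*

**Function 2.4** (Hitting Time). *In the class $\mathcal H$ the edge weights leaving each non-sink sum to 1. A random walk starts at $u$, follows these probabilities, and stays put at a sink. If $T\in\{0,1,\dots,\infty\}$ is the time at which it first visits $v$, then $\mathrm{hit}(G,u,v)=\mathbb E[T]$.*

## 3 Link Prediction Axioms

The properties below are those of Cohen and Zohar, apart from two amended versions marked with a star. A property is imposed whenever all the graphs it mentions are well defined and belong to the class in question.

**Pair Graphs.** A *pair graph* has just two vertices $u\ne v$, and no edge other than possibly $(u,v)$.

**Property 1** ($\square$-PG). *On a pair graph, $f(G,u,v)$ is $\varepsilon_G(u,v)\,\nu_G(v)$ if the edge is present, and $\square$ otherwise.*

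**Alternatives.** Let $u\neq v$ be a source that is not a sink. For $w\in\Gamma^o_G(u)$, the *alternative graph* $G^w$ is obtained by deleting all edges leaving $u$ except $(u,w)$. Its *propagated* version $\bar G^w$ gives this edge weight 1. Let $\alpha$ be an aggregate function on multisets.

**Property 2** ($\alpha$-SameAlt, $\alpha$-PropAlt). *With $w$ ranging over $\Gamma^o_G(u)$, these require, respectively,*
$$f(G,u,v)=\alpha\{f(G^w,u,v)\}\qquad\text{and}\qquad f(G,u,v)=\alpha\{\varepsilon_G(u,w)\,f(\bar G^w,u,v)\}.$$

(The original leaves implicit that $u\ne v$ and that $u$ is not a sink, and misprints $\Gamma^o_G(u)$ as $\Gamma^o_G(v)$.)

**Series Graphs.** Let $G$ be the union of graphs $G_1$ and $G_2$ with exactly one common vertex $w$, where $u\in V_{G_1}$ and $v\in V_{G_2}$. The vertex $w$ may equal $u$ or $v$.

**Property 3** ($\oplus$-Snk, $\oplus$-Src). *If $w$ is a sink of $G_1$ (respectively, a source of $G_2$), then $f(G,u,v)=f(G_1,u,w)\oplus f(G_2,w,v)$.*

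**Splitting Vertices.** A split of a vertex $y\notin\{u,v\}$ adds a copy $y'$ of $y$.

- The *incoming split* along $(x,y)$ replaces this edge by $(x,y')$, and gives $y'$ copies of all edges leaving $y$. Weights are inherited.
- The *outgoing split* along $(y,z)$ replaces this edge by $(y',z)$, and gives $y'$ copies of all edges entering $y$. Weights are inherited.
- The *propagated outgoing split* then adjusts the weights, using $p=\varepsilon_G(y,z)$. Those entering $y'$ are multiplied by $p$, and $(y',z)$ gets weight 1. Those entering $y$ are multiplied by $1-p$, and those leaving $y$ are divided by $1-p$.

**Property 4** (In-Splt). *Incoming splits preserve $f(G,u,v)$.*

**Property 5** (SameOut-Splt, PropOut-Splt). *Outgoing splits (respectively, propagated outgoing splits) preserve $f(G,u,v)$.*

**Removing Vertices.** For $y\notin\{u,v\}$, form $G_y$ from $G-y$ by adding, for all edges $(x,y)$ and $(y,z)$ with $x\ne z$, an edge $(x,z)$ of weight $\varepsilon_G(x,y)\,\varepsilon_G(y,z)$. Parallel edges of weights $p,q$ are merged into one of weight $1-(1-p)(1-q)$. Let $\tilde G$ be the random graph in which each edge $e$ incident to $y$ independently has its weight reset to 1 with probability $\varepsilon_G(e)$, and to 0 otherwise.

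**Property 6** (RemV, RemV$^*$). *RemV requires*
$$f(G,u,v)=\nu_G(y)\,f(G_y,u,v)+(1-\nu_G(y))\,f(G-y,u,v).$$
*The starred version has $\mathbb E[f(\tilde G_y,u,v)]$ in place of $f(G_y,u,v)$.*

The two versions coincide when all edge weights are 0 or 1.

**Irrelevant Portions.** The subgraphs $\Upsilon_{\rm path}(G,u,v)$, $\Upsilon_{\rm spath}(G,u,v)$ and $\Upsilon_{\rm fpath}(G,u,v)$ consist of $u$, $v$ and, respectively, all walks, all simple paths and all *first-passage walks* from $u$ to $v$. A first-passage walk contains $v$ only once. In the class $\mathcal H$, the weights of the subgraph are renormalized.

**Property 7** ($\Upsilon$-Rel, $\Upsilon$-Rel$^*$). *$\Upsilon$-Rel requires $f(G,u,v)=f(\Upsilon(G,u,v),u,v)$. The starred version requires this only for $(G,u,v)\in\mathrm{fin}(f)$.*

## 4 Characterizing Link Prediction Functions

The theorems are numbered as in Cohen and Zohar (2015).

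**Theorem 4.1.** On $\mathcal D$, wdist is the unique function satisfying $\top$-PG, min-SameAlt, $+$-Snk and $\Upsilon_{\rm spath}$-Rel.

**Theorem 4.2.** On $\mathcal R$, rlbty satisfies 0-PG, RemV$^*$ and $\Upsilon_{\rm spath}$-Rel, and every function satisfying them equals rlbty whenever $u\ne v$. On the subclass with 0/1 edge weights, the same holds with RemV itself.

**Theorem 4.3.** On $\mathcal K$, $\mathrm{katz}^\beta$ satisfies 0-PG, $\sum$-SameAlt, $\times$-Snk, $\times$-Src, In-Splt, SameOut-Splt and $\Upsilon_{\rm path}$-Rel. Every $f$ satisfying these properties, even without SameOut-Splt, equals $\mathrm{katz}^\beta$ on $\mathrm{fin}(f)$. Hence $\mathrm{katz}^\beta$ is the only such function that is finite on $\mathrm{fin}(\mathrm{katz}^\beta)$.

**Theorem 4.4.** On $\mathcal H$, hit satisfies $\top$-PG, $\sum$-PropAlt, $+$-Snk, In-Splt, PropOut-Splt and $\Upsilon_{\rm fpath}$-Rel$^*$. Every $f$ satisfying these properties, even without PropOut-Splt, equals hit on $\mathrm{fin}(f)$. Hence hit is the only such function that is finite on $\mathrm{fin}(\mathrm{hit})$.

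We first verify the properties, then prove uniqueness, and finally give the counterexamples to the original statements.

### Verifying the Properties

PG is immediate for all four functions. For the other properties we use three facts about walks from $u$ to $v$.

(a) *In Property 2, each walk lies in exactly one alternative graph.* A walk never returns to a source.

(b) *In Property 3, each walk is uniquely a walk from $u$ to $w$ in $G_1$ followed by a walk from $w$ to $v$ in $G_2$.* Passing from $G_2$ to $G_1$ would need an edge of $G_2$ into $w$ and an edge of $G_1$ out of $w$, and one of these is excluded.

(c) *For each kind of split, renaming $y'$ as $y$ is a bijection on walks that preserves length and weight.* Each visit to $y$ lies between two edges of the walk, and distinct visits share no edge. The edge before the visit (for an incoming split) or after it (for an outgoing split) dictates which copy is used. The product of the two edge weights is unchanged.

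*Weighted distance and Katz.* Facts (a) and (b) give the alternative and series properties of both functions, and (c) gives the split properties of $\mathrm{katz}^\beta$. Rel holds because $\Upsilon_{\rm path}$ keeps every walk, and $\Upsilon_{\rm spath}$ keeps a shortest one if any exists.

*Hitting time.* In Property 2, conditioning on the first step shows that the law of $T$ is the mixture of its laws in the graphs $\bar G^w$, with coefficients $\varepsilon_G(u,w)$. In Snk, the random walk moves in $G_1$ until it reaches $w$ and in $G_2$ afterwards, so the two times add. Taking expectations gives both properties.

Next, $\Pr[T=k]$ is the total weight of the first-passage walks of length $k$. By (c), splits therefore preserve the law of $T$. If $\mathbb E[T]$ is finite, the first-passage walks have total weight 1. The subgraph $\Upsilon_{\rm fpath}$ keeps them all, and renormalizing decreases none of their weights. Since the total cannot exceed 1, the law of $T$ is again unchanged.

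*Reliability.* Some walk survives exactly when some simple path does, which gives Rel. For RemV$^*$, condition on whether $y$ survives. If it fails, we are left with $G-y$. If it survives, condition also on the edges incident to $y$, which amounts to choosing $\tilde G$. In $\tilde G_y$, a pair $(x,z)$ has weight 1 if both $(x,y)$ and $(y,z)$ survived, and otherwise keeps its old weight (0 for a non-edge). The surviving passages through $y$ have thus been replaced by certain edges, so the conditional probability of reaching $v$ is $\mathrm{rlbty}(\tilde G_y,u,v)$.

### Uniqueness

In the next two lemmas, $f$ satisfies the properties assumed for uniqueness in Theorem 4.1, 4.3 or 4.4. The operation $\oplus$ is $\times$ on $\mathcal K$, and $+$ on $\mathcal D$ and $\mathcal H$.

Suppose $H$ is obtained from $G$ by *attaching* an edge $(s,w)$ of weight $c$, where $s$ is a new vertex. Then $H$ is a pair graph in series with $G$, so Snk and PG give
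$$f(H,s,v)=c\oplus f(G,w,v).\tag{1}$$
If $G$ is the single vertex $v$, the left side is $c$ by PG. Thus *a one-vertex graph scores 1 on $\mathcal K$, and 0 on $\mathcal D$ and $\mathcal H$.*

**Lemma 4.5.** *If $u\ne v$ is a source and not a sink, then, with $w$ ranging over $\Gamma^o_G(u)$,*
$$f(G,u,v)=\begin{cases}\min_w\big(\varepsilon_G(u,w)+f(G-u,w,v)\big)&\text{on }\mathcal D,\\[2pt] \beta\sum_w f(G-u,w,v)&\text{on }\mathcal K,\\[2pt] 1+\sum_w\varepsilon_G(u,w)\,f(G-u,w,v)&\text{on }\mathcal H.\end{cases}$$

*Proof.* Each alternative graph is $G-u$ with one edge attached. Apply Property 2 and (1). ∎

The following lemma is the key step.

**Lemma 4.6.** *On $\mathcal K$ and $\mathcal H$, the formulas of Lemma 4.5 hold for every non-sink $u\ne v$, with $G$ in place of $G-u$.*

*Proof.* Let $G'$ be $G$ together with a new source $u'$ whose outgoing edges copy those of $u$. Attach to $G$ an edge $(s,u)$ of weight $c$, where $c=\beta$ on $\mathcal K$ and $c=1$ on $\mathcal H$. When scoring the pair $s,v$, we may split $u$ along this edge. The result is $G'$ with the edge $(s,u')$ attached. By In-Splt and (1),
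$$c\oplus f(G,u,v)=c\oplus f(G',u',v).$$
Cancel $c$ and apply Lemma 4.5 to the source $u'$, noting that $G'-u'=G$. ∎

It remains to solve the recurrence.

**Lemma 4.7.** *Let $M$ be a square matrix and $b$ a vector, both non-negative, real and indexed by a finite set. Put $h=\sum_{k\ge0}M^kb$. Let $x$ be a vector over $\mathbb R_+\cup\{\top\}$, and let $F=\{w\mid x_w\ne\top\}$. Suppose that for every $w\in F$,*

1. *$x_w=b_w+(Mx)_w$, and*
2. *$x_w=0$ if $h_w=0$.*

*Then $x=h$ on $F$.*

*Proof.* By condition 1, no positive entry of $M$ leads out of $F$, so we may discard all other indices. Iterating the equation gives
$$x=\sum_{k<n}M^kb+M^nx .$$
Hence $h\le x$, and the series for $h$ converges. By condition 2, $x\le Ch$ for some constant $C$. Therefore $0\le M^nx\le C\sum_{k\ge n}M^kb\to0$. ∎

**Proof of Theorem 4.1.** We show by induction on $|V_G|$ that the properties determine $f(G,u,v)$. Replace $G$ by $\Upsilon_{\rm spath}(G,u,v)$. If $u=v$, this is a single vertex, with score 0. If $v$ is unreachable from $u$, it is an edgeless pair graph, with score $\top$. Otherwise $u$ is a source and not a sink, and Lemma 4.5 reduces the problem to $G-u$. ∎

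**Proof of Theorem 4.2.** Let $u\ne v$, and use induction on $|V_G|$. If there is a third vertex, RemV$^*$ reduces the problem to smaller graphs. Otherwise $\Upsilon_{\rm spath}(G,u,v)$ is a pair graph, and PG applies. These reductions preserve the subclass with 0/1 edge weights. ∎

**Proof of Theorem 4.3.** By $\times$-Src and PG, adding an edge from $v$ to a new vertex $t$, and making $t$ the target, multiplies both $f$ and $\mathrm{katz}^\beta$ by $\beta$. So we may assume that $v$ is a sink.

Put $x_w=f(G,w,v)$. Let $M$ be $\beta$ times the adjacency matrix and let $b$ be the indicator vector of $v$, so that $h_w=\mathrm{katz}^\beta(G,w,v)$. If $h_w=0$, then $\Upsilon_{\rm path}(G,w,v)$ is an edgeless pair graph, so $x_w=0$. This gives condition 2 of Lemma 4.7, and condition 1 at sinks other than $v$. The graph $\Upsilon_{\rm path}(G,v,v)$ is a single vertex, so $x_v=1$, which is condition 1 at $v$. At all remaining vertices, condition 1 is Lemma 4.6. Hence $x=h$ wherever $x$ is finite. ∎

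**Proof of Theorem 4.4.** Put $x_w=f(G,w,v)$. Let $M$ be the transition matrix of the random walk with row $v$ set to zero, and let $b$ be 0 at $v$ and 1 elsewhere. Then $(M^kb)_w=\Pr[T>k]$ for the walk started at $w$. So $h_w=\mathrm{hit}(G,w,v)$, which vanishes only at $v$.

Suppose $x_w$ is finite. If $w=v$, then Rel$^*$ reduces $G$ to a single vertex, so $x_v=0$, which gives both conditions of Lemma 4.7 at $v$. If $w\ne v$, then $w$ is not a sink, since Rel$^*$ and PG would otherwise give $x_w=\top$. Condition 1 at $w$ is then Lemma 4.6. Hence $x=h$ wherever $x$ is finite. ∎

**Remark 4.8.** One may instead read $\top$ as "undefined" and restrict the domain, much as Wąs and Skibski (2021) do. Let $f$ be real-valued and defined only on $\mathrm{fin}(\mathrm{katz}^\beta)$ or $\mathrm{fin}(\mathrm{hit})$, with positive edge weights in the latter case. Impose the unstarred properties whenever all their triples lie in this domain. On this reading the original Katz and hitting time theorems hold, by the same proofs with $f$ extended by $\top$. Indeed, a sink other than $v$ already has infinite hitting time, and every other step that starts at a triple in the domain involves only triples in the domain.

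### Why the Amendments Are Needed

**Reliability violates RemV.** Take the edges $(u,y)$, $(y,v)$, $(y,z)$ and $(z,v)$. Give $(u,y)$ weight $1/2$, and give all other edges and all vertices weight 1. RemV says that $G$ and $G_y$ have the same score, but their reliabilities are $1/2$ and $3/4$. The two new edges of $G_y$ both depend on $(u,y)$, yet are treated as independent.

**Reliability is not determined when $u=v$.** Changing every score $\mathrm{rlbty}(G,u,u)$ to 0 preserves the three properties of Theorem 4.2.

**Katz violates $\times$-Snk if $0\cdot\top=\top$.** Let $G_1$ be the edgeless graph on $u,w$. Let $G_2$ be a complete graph so large that $\mathrm{katz}^\beta(G_2,w,v)=\top$. Their union has score 0, while the product of their scores would be $\top$.

**Hitting time violates $\Upsilon_{\rm fpath}$-Rel.** Take only the edges $(u,v)$ and $(u,z)$, each of weight $1/2$. The hitting time is $\top$ in this graph, and 1 in its relevant subgraph.

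**The properties do not force finiteness.** Change $\mathrm{katz}^\beta$ to $\top$ whenever there are infinitely many walks from $u$ to $v$. Change hit to $\top$ whenever $T$ is not almost surely bounded by a constant. Our verification of the properties concerned only the set of walks and the law of $T$, so it also applies to the altered functions. They satisfy all the properties in Theorems 4.3 and 4.4, respectively. Yet the first differs from $\mathrm{katz}^\beta$ on a directed 2-cycle. The second differs from hit on the preceding example with an edge $(z,u)$ of weight 1 added, where the hitting time is 3.

## 5 Conclusions and Future Work

With the corrections above, the four characterizations have short proofs. Weighted distance and reliability are determined by deleting one vertex at a time. The finite values of the Katz score and of hitting time are determined by their first-step recurrences, which one incoming split extracts from the axioms.

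Beyond the properties themselves, the split in Lemma 4.6 needs only that the score of an attached edge can be cancelled. It may therefore be useful for other instantiations of the templates. It would also be interesting to find a natural structural property that forces finiteness and so replaces that hypothesis in Theorems 4.3 and 4.4.
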